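# Solving strictly feasible $P_*(\kappa)$ linear complementarity problems in $\tilde O(n^\omega+(1+\kappa)^5n^2)$ expected operations per bit of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an interior point algorithm for $P_*(\kappa)$ linear complementarity problems, given $\kappa$ and a strictly feasible point in the wide neighborhood $N_\infty^-(\gamma)$. Each iteration halves the complementarity gap by centering one polytope and solving $O((1+\kappa)^2)$ linear programs, a number that does not depend on the dimension $n$. These programs can share one matrix factorization. Combined with a randomized fixed-point method of Jiang, Kyng and Zöcklein, this gives an expected cost of
$$\tilde O\Big(\min\{n^\omega+(1+\kappa)^5n^2,\ (1+\kappa)^2n^\omega\}\log\frac{(x^0)^Ts^0}{\varepsilon}\Big)$$
real arithmetic operations, where $O(n^\omega)$ is the cost of matrix multiplication and $\tilde O$ hides powers of $\log(2n(1+\kappa)/\gamma)$. For $1+\kappa\le n^{(\omega-2)/5}$, halving the gap thus costs as much as one Newton step, up to logarithmic factors.

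**MSC:** 90C51; 90C33

**Keywords:** Interior point algorithm; $P_*(\kappa)$ linear complementarity problem; Extended formulation; Polynomial complexity

## 1 Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge0. \tag{1}$$
The case $\kappa=0$ contains linear and convex quadratic programming. Throughout, $K=1+4\kappa$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. By the recent preprint [12], every $\omega>9/4$ qualifies.

Kojima et al. [1] introduced the class $P_*(\kappa)$ and its interior point theory. A bound of $O(K\sqrt n)$ iterations per bit of accuracy was obtained by Miao [2] in a narrow neighborhood, and by Liu and Potra [3] in a wide one. Mehrotra's method [4] was given safeguards by Salahi et al. [5], and such variants were extended to (1) by Liu et al. [6]. Zhou, Zhang and Huang [7, Theorem 9] gave the bound $O(K^2n\log\frac{(x^0)^Ts^0}{\varepsilon})$ for a Mehrotra-type algorithm started in $N_\infty^-(\gamma)$. The best bound we know of is due to Ma, Végh and Vladu [8], who halve the gap in $O(\min\{K\sqrt n,\,n^{9/8}\sqrt K\})$ Newton steps. E.-Nagy and Végh [9] reduce $\kappa$ by row scaling. In all these bounds, powers of both $n$ and $K$ multiply the cost of a Newton system.

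More is known for linear programming. Cohen, Lee and Song [10] amortized the cost of the Newton systems. Jiang, Kyng and Zöcklein [11] recently showed that one matrix inversion and $\tilde O(n^2)$ further operations reduce the gap by a constant factor. Their method needs a nonexpansive fixed-point map, which the analogous reformulation of (1) need not provide when $\kappa>0$.

In this paper, we remove the powers of both $n$ and $K$ from the number of factorizations. Let $\ell=\log(2nK/\gamma)$. Our algorithm halves the gap with $O(\ell)$ factorizations of order $O(n\ell)$ and an expected $O(K^5n^2\ell^8)$ further operations. A second implementation needs an expected $O(K^2n^\omega\ell^8)$ operations in all. Up to powers of $\ell$, and counting $n^\omega$ operations per Newton system, the consequences are as follows.

- The bound of [7] is improved by a factor of at least $n$, for every $\kappa$.
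- The bound of [8] is improved whenever $K\ll\sqrt n$. For larger $K$, that bound remains the better one.
- The cost per bit is $n^\omega$, with no factor depending on $\kappa$, whenever $K\le n^{(\omega-2)/5}$. This range is $K\le n^{1/5}$ with classical multiplication, and it contains $K\le n^{1/20}$ for every $\omega>9/4$.

The inner steps are Frank–Wolfe steps [13] for the nonconvex function $x^Ts$. Successive linear programming for LCPs is an old idea; see Mangasarian [14]. Its weakness is that a linear program may increase both $x_i$ and $s_i$ by a factor of order $n$, which forces a very short step. Our main new ingredient excludes such points. We enclose a sublevel set of $x^Ts$ in a polytope on which $x^Ts$ grows by a factor of only $O(K^2)$. The polytope is built in $O(\log \ell)$ rounds, each of which takes the square root of the remaining loss. Each round is expressed by linear programming duality, as in robust optimization [15], and doubles the number of variables. The fast solver for the resulting linear programs is taken from [11].

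Section 2 describes the polytopes and the algorithm. Section 3 proves the complexity bounds, and Sect. 4 contains concluding remarks.

We write $e$ for a vector of ones, and $\|\cdot\|$ and $\|\cdot\|_1$ for the 2-norm and the 1-norm. Products, quotients, square roots and positive parts of vectors are componentwise. For $z=(x,s)$ and $z'=(x',s')$ in $\mathbb R^{2n}$, let
$$w(z)=xs,\qquad g(z)=x^Ts,\qquad \langle z,z'\rangle=x^Ts'+s^Tx'.$$
Then $\langle z,z\rangle=2g(z)$ and $g(z+z')=g(z)+\langle z,z'\rangle+g(z')$. For $z,z'\ge0$, let $\delta(z,z')=\|\sqrt{w(z)}-\sqrt{w(z')}\|$. Finally,
$$F_+=\{z\ge0\mid s=Mx+q\},\qquad F_{++}=\{z\in F_+\mid z>0\}.$$
Operations, including square roots, are exact over the reals.

## 2 The algorithm

The matrix $M$ is a $P_*(\kappa)$ matrix if
$$u^TMu\ge-4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\qquad\forall u\in\mathbb R^n. \tag{2}$$
As in [7], we assume that $\kappa$ is known and that we are given a point of
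$$N_\infty^-(\gamma)=\{z\in F_{++}\mid w(z)\ge\gamma g(z)e/n\}.$$
Here any $\gamma\in(0,1]$ is allowed, so every strictly feasible point qualifies for some $\gamma$. We use the following result of [1, Chap. 4].

**(WP)** If $M$ is a $P_*(\kappa)$ matrix and $F_{++}\ne\emptyset$, then every positive vector in $\mathbb R^n$ equals $w(y)$ for some $y\in F_{++}$.

Call the data $(z,W,E,r,\Lambda)$ *admissible* if
$$z\in F_{++},\quad g(z)\le W,\quad 0<2r\le z,\quad \|z/r\|_1\le\Lambda,\quad \langle z,r\rangle\le E/2. \tag{3}$$
Here $r\in\mathbb R^{2n}$, and $W,E,\Lambda$ are numbers. Note that $\Lambda\ge4n$. Put
$$b_*=16(W+KE),\qquad b_j=b_*\Lambda^{2^{1-j}},\qquad J=\lceil\log_2\log_2\Lambda\rceil+1,\qquad N(\Lambda)=2^J(6n+4).$$
Then $b_{j+1}=\sqrt{b_*b_j}$, $b_J\le2b_*$ and $2^J\le4\log_2\Lambda$.

We split a feasible point as $t+v$, where $v$ is comparable with $z$ and $t$ is the excess. Let $T_0$ be the set of pairs $(t,v)$ with
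$$\begin{aligned}&t\ge0,\qquad 0\le v\le2z,\qquad t+v\in F_+,\\ &\langle z,t\rangle\le E,\qquad e^T(t/r)\le\Lambda,\qquad \langle z,t+v\rangle\ge2g(z)-E.\end{aligned} \tag{4}$$
For $0\le j<J$, define
$$T_{j+1}=\{(t,v)\in T_j\mid \langle t,t'\rangle\le b_{j+1}\ \text{ for all }(t',v')\in T_j\}, \tag{5}$$
and let
$$D(z,W,E,r,\Lambda)=\{t+v\mid(t,v)\in T_J\}\subseteq F_+.$$
Lemma 5 will show that this set is the image of a standard-form polytope with $N(\Lambda)$ variables.

The algorithm uses these sets on two scales. A large one contains all feasible points of small gap and supplies a scaling for the whole iteration. Small ones supply the search directions.

---

**Algorithm 1**

**Input:** $\kappa$; an accuracy $\varepsilon>0$; a point $z=(x^0,s^0)\in N_\infty^-(\gamma)$.

Set $\alpha=2^{-12}K^{-1}$ and $\beta=2^{-15}K^{-3}$.

**while** $g(z)>\varepsilon$ **do**

1. **(Centering step)** Set $W=2g(z)$, $\gamma_z=n\min_iw_i(z)/g(z)$ and $\bar N=N(6Kn/\gamma_z)$. Let
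$$\bar D=D(z,\,W,\,16KW,\,z/2,\,6Kn/\gamma_z).$$
Find a positive $z^c\in\bar D$ with $\|y/z^c\|_1\le16\bar N$ for all $y\in\bar D$. Set $z\leftarrow(1-\beta)z+\beta z^c$.

2. **(Descent steps)** While $g(z)>W/4$, do the following. Find
$$y\in D(z,\,W,\,W/K,\,\beta z^c/2,\,32\bar N/\beta)$$
that minimizes $\langle z,y\rangle$ over this set up to an additive error $W/(32K)$. Set $\hat y=(1-\beta)y+\beta z^c$ and $z\leftarrow z+\alpha(\hat y-z)$.

**end**

---

An *iteration* is one pass through the outer loop. Lemma 8 shows that $z^c$ exists and how to find it.

## 3 Complexity analysis

We first bound the number of steps, and then their cost. The first lemma is a standard consequence of (2); cf. [1].

**Lemma 1** *For $z,z'\in F_+$,*
$$-4\kappa\,\delta(z,z')^2\le g(z-z')\le\delta(z,z')^2,\qquad \langle z,z'\rangle\le K\big(g(z)+g(z')\big).$$

*Proof* For every $i$,
$$(x_i-x_i')(s_i-s_i')=\big(\sqrt{x_is_i}-\sqrt{x_i's_i'}\big)^2-\big(\sqrt{s_ix_i'}-\sqrt{x_is_i'}\big)^2. \tag{6}$$
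So the positive terms of $g(z-z')$ sum to at most $\delta(z,z')^2$, and (2) gives the first claim. The second follows from $\langle z,z'\rangle=g(z)+g(z')-g(z-z')$ and $\delta(z,z')^2\le g(z)+g(z')$. □

The next lemma shows that the constraints in (5) do not cut off points whose products are close to those of $z$.

**Lemma 2** *Let the data be admissible. Let $y^*\in F_+$ satisfy $\delta(y^*,z)^2\le E/(8K)$, and put $t^*=(y^*-2z)_+$. Then $\langle z,t^*\rangle\le E$. Moreover, if $(t,v)\in T_0$, $b\ge b_*$ and $\langle t,t\rangle\le b$, then*
$$\langle t^*,t\rangle\le\sqrt{b_*b}.$$

*Proof* Write $y^*=(x^*,s^*)$, $\eta=E/(8K)$ and
$$A_i=\sqrt{s_ix_i^*},\qquad B_i=\sqrt{x_is_i^*},\qquad c_i=\sqrt{x_is_i}.$$
Since $2(a-c)^2-(a^2-2c^2)=(a-2c)^2\ge0$, we have
$$\begin{aligned}\langle z,t^*\rangle&=\sum_i\big[(A_i^2-2c_i^2)_++(B_i^2-2c_i^2)_+\big]\le2\sum_i\big[(A_i-c_i)^2+(B_i-c_i)^2\big]\\ &\le2\sum_i\big[(A_i-B_i)^2+2(\sqrt{A_iB_i}-c_i)^2\big].\end{aligned}$$
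The last step uses $A_i+B_i\ge2\sqrt{A_iB_i}$. By (6) and Lemma 1, $\sum_i(A_i-B_i)^2\le K\eta$. The number $\sqrt{A_iB_i}$ lies between $c_i$ and $\sqrt{x_i^*s_i^*}$. Hence $\langle z,t^*\rangle\le2(K+2)\eta\le E$.

For the second claim, let $d^*=y^*-z$ and $d=t+v-z$. Then
$$|d^*-t^*|\le z,\qquad |d-t|\le z. \tag{7}$$
Put $\theta=\sqrt{\eta/(2b)}\le1$ and $\zeta=z+\theta d\in F_+$. We have $(1-\theta)z\le\zeta\le(1+\theta)z+\theta t$. Let $m_i$ be the contribution of the index $i$ to $\langle z,t\rangle$, so that $\sum_im_i\le E$. Then
$$(1-\theta)c_i\le\sqrt{w_i(\zeta)}\le(1+\theta)c_i+\sqrt{2\theta m_i+\theta^2w_i(t)}.$$
Since $W+g(t)\le b$, it follows that
$$\delta(\zeta,z)^2\le2\theta^2(W+g(t))+4\theta E\le\eta+4\theta E.$$
The triangle inequality gives $\delta(y^*,\zeta)^2\le4\eta+8\theta E$.

Next, $g(d^*)\le\eta$ by Lemma 1, and $g(d)\le g(t)+E+W\le b$ by (7). Apply Lemma 1 to $y^*-\zeta=d^*-\theta d$. This yields
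$$\theta\langle d^*,d\rangle\le g(d^*)+\theta^2g(d)+4\kappa(4\eta+8\theta E)\le4K\eta+32\kappa\theta E.$$
As $4K\eta/\theta=2\sqrt{KEb}$, we get $\langle d^*,d\rangle\le2\sqrt{KEb}+32\kappa E$. Using (7) once more,
$$\langle t^*,t\rangle\le\langle d^*,d\rangle+2E+2W\le2\sqrt{KEb}+(8KE+2W).$$
Each of the last two terms is at most $\frac12\sqrt{b_*b}$. □

**Theorem 3** *For admissible data, the set $D=D(z,W,E,r,\Lambda)$ has the following properties.*

(a) *It contains every $y^*\in F_+$ with*
$$\delta(y^*,z)^2\le\frac E{8K},\qquad\|y^*/r\|_1\le\Lambda,\qquad\langle z,y^*\rangle\ge2g(z)-E.$$

(b) *For all $y,y'\in D$, we have $\langle y,y'\rangle\le40(W+KE)$.*

*Proof* Any two elements of $T_j$ satisfy $\langle t,t'\rangle\le b_j$. For $j=0$ this follows from $t,t'\le\Lambda r\le\Lambda z/2$, and for $j\ge1$ from (5).

For (a), the first claim of Lemma 2 shows that $(t^*,y^*-t^*)\in T_0$. The second claim, with $b=b_j$, gives $\langle t^*,t\rangle\le b_{j+1}$ on $T_j$. By induction, $(t^*,y^*-t^*)\in T_J$.

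For (b), $\langle y,y'\rangle\le\langle2z+t,2z+t'\rangle\le8W+4E+2b_*\le40(W+KE)$. □

We can now count the steps of Algorithm 1.

**Theorem 4** *All data used in Algorithm 1 are admissible, and all iterates are strictly feasible. Each iteration makes at most $2^{18}K^2$ descent steps and at least halves the gap. Moreover, $\log(1/\gamma_z)=O(\ell)$ at the start of every iteration.*

*Proof* Let $\bar z$ be the point at the start of an iteration, and let $G=\{y\in F_+\mid g(y)\le W\}$. The data of $\bar D$ clearly satisfy (3). For $y\in G$, we have $\delta(y,\bar z)^2\le2W$, and Lemma 1 gives
$$\|2y/\bar z\|_1\le\frac{2n\langle\bar z,y\rangle}{\gamma_{\bar z}\,g(\bar z)}\le\frac{6Kn}{\gamma_{\bar z}}.$$
The third condition of Theorem 3(a) is trivial, since $2g(\bar z)<16KW$. Thus $G\subseteq\bar D$. By Theorem 3(b) and the choice of $z^c$,
$$\|y/z^c\|_1\le16\bar N,\quad\langle y,z^c\rangle\le680K^2W\quad(y\in G),\qquad g(z^c)\le340K^2W. \tag{8}$$
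So after the centering step,
$$z\in G,\qquad z\ge\beta z^c. \tag{9}$$

Consider a descent step at a point satisfying (9). Write $g=g(z)>W/4$ and $E=W/K$. By (8) and (9), the data of this step are admissible.

Let $\theta=1/(4K)$. By (WP), there is $y^*\in G$ with $w(y^*)=(1-\theta)^2w(z)$. It satisfies $\delta(y^*,z)^2=\theta^2g\le E/(8K)$. Lemma 1 and the identity $\langle z,y^*\rangle=g+g(y^*)-g(y^*-z)$ give
$$2g-2\theta g\le\langle z,y^*\rangle\le2g-2\theta g+K\theta^2g.$$
The left side is at least $2g-E$, and the right side is at most $2g-7E/64$. By (8) and Theorem 3(a), $y^*$ is feasible for the linear program of this step. Hence the computed point satisfies $\langle z,y\rangle\le2g-E/16$, and (8) gives
$$\langle z,\hat y\rangle\le2g-E/16+680\beta K^2W\le2g-E/32.$$
By Theorem 3(b), $g(y)\le40W$. Together with Lemma 1 and (8), this gives
$$g(\hat y)\le g(y)+\beta K\big(g(y)+g(z^c)\big)+\beta^2g(z^c)\le41W.$$
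Therefore $g(\hat y-z)\le g(\hat y)+g\le42W$, and
$$g\big(z+\alpha(\hat y-z)\big)\le g-\frac{\alpha W}{32K}+42\alpha^2W\le g-\frac{W}{2^{18}K^2}.$$
Since $\hat y\ge\beta z^c$, the new point again satisfies (9). The loop thus ends after at most $2^{18}K^2$ steps, with $g(z)\le W/4=g(\bar z)/2$.

It remains to bound $\gamma_z$. By (WP), $G$ contains a point whose products all equal $W/n$. By (8), this point is at most $16\bar Nz^c$. So (9) gives $w(z)\ge(\beta/(16\bar N))^2We/n$ at the end of the iteration. Hence
$$1/\gamma_z\le Cn^2K^6\log^2(6Kn/\gamma_{\bar z})$$
for an absolute constant $C$. For a large absolute constant $C'$, this recursion preserves the bound $1/\gamma_z\le\max\{1/\gamma,(C'nK)^7\}$. □

We turn to the cost of the steps. By a *factorization of order $N$* we mean the computation of $(B^TB)^{-1}$, $B(B^TB)^{-1}$ and the orthogonal projector $B(B^TB)^{-1}B^T$, for a matrix $B$ with $N$ rows and independent columns. It takes $O(N^\omega)$ operations.

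**Lemma 5** *For admissible data, let $N=N(\Lambda)$ and $R=6\cdot3^J\Lambda$. In $O(N^2)$ operations one can construct a vector $p\in\mathbb R^N$, a matrix $B$ with independent columns, and a nonnegative linear map $Y$ with the following properties. Put $V=\operatorname{range}B$ and $P=(p+V)\cap\mathbb R_+^N$.*

(a) *$D=Y(P)$, and $\|Y\xi/Y\xi'\|_1\le\|\xi/\xi'\|_1$ for $\xi\ge0$ and $\xi'>0$.*

(b) *There is $\xi^0\in P$ with $\xi^0\ge e$, and $\|\xi\|_1\le R$ for all $\xi\in P$.*

(c) *One coordinate satisfies $\xi_m=1+(\langle z,Y\xi\rangle-2g(z))/E$ on $P$, and $\xi^0_m=1$.*

(d) *If $z$ changes while $W,E,r,\Lambda$ are fixed, then $B$ changes by a matrix of rank at most $3\cdot2^J$.*

*Proof* We construct subspaces $V_j$ such that $T_j$ is a coordinate projection of
$$P_j=\{\xi\in V_j\mid\xi\ge0,\ \xi_0=1\}.$$
We also construct positive vectors $\nu_j$ that do not depend on $z$, and points $\xi^0\in P_j$ with $t$-part $r$, such that
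$$\xi^0\ge\nu_j,\qquad\|\xi/\nu_j\|_1\le R_j:=6\cdot3^j\Lambda\quad(\xi\in P_j). \tag{10}$$

Let $V_0$ consist of the vectors $\xi=(\xi_0,t,v,v',\rho_1,\rho_2,\rho_3)\in\mathbb R^{6n+4}$, with $t=(t^x,t^s)$ and $v=(v^x,v^s)$, that satisfy
$$\begin{gathered}v^s=M(t^x+v^x)+q\xi_0-t^s,\qquad v'=2z\xi_0-v,\qquad\rho_1=E\xi_0-\langle z,t\rangle,\\ \rho_2=\Lambda\xi_0-e^T(t/r),\qquad\rho_3=\langle z,t+v\rangle+(E-2g(z))\xi_0.\end{gathered}$$
Then $P_0$ projects onto $T_0$. Take $\nu_0=(1,r,r,r,E/2,\Lambda/2,E)$, and let $\xi^0$ be the point with $t=r$ and $v=z-r$. By (3), $\xi^0\ge\nu_0$, and its $\rho_3$-coordinate is $E$. On $P_0$ we have $\rho_3\le2E+2g(z)$, where $2g(z)\le\Lambda\langle z,r\rangle\le\Lambda E/2$. Hence
$$\|\xi/\nu_0\|_1\le1+\Lambda+2\Lambda+2+2+(2+\Lambda/2)\le6\Lambda.$$

Given $V_j$, let $C_j$ be the symmetric matrix with $\xi'^TC_j\xi=b_{j+1}\xi_0\xi_0'-\langle t,t'\rangle$. Since $P_j$ is nonempty and bounded, Farkas' lemma shows that a linear function $a^T\xi'$ is nonnegative on $P_j$ exactly when $a\in\sigma+V_j^\perp$ for some $\sigma\ge0$. Therefore (5) is represented by
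$$V_{j+1}=\{(\xi,\sigma)\mid\xi\in V_j,\ \sigma-C_j\xi\in V_j^\perp\}.$$

Put $\nu'=b_{j+1}/(2R_j\nu_j)$ and $\nu_{j+1}=(\nu_j,\nu')$. For $\xi'\in P_j$, we have $\langle r,t'\rangle\le E/2\le b_{j+1}/2$. So
$$\xi'^TC_j\xi^0\ge b_{j+1}/2\ge\xi'^T\nu'.$$
Farkas' lemma, applied to $C_j\xi^0-\nu'$, gives $\sigma^0\ge\nu'$ with $(\xi^0,\sigma^0)\in P_{j+1}$. For any $(\xi,\sigma)\in P_{j+1}$,
$$\sigma^T\nu_j\le\sigma^T\xi^0=(\xi^0)^TC_j\xi\le b_{j+1}.$$
This means $\|\sigma/\nu'\|_1\le2R_j$, which proves (10) for $j+1$.

The space $V_0$ is the graph of a matrix $U$ in the free variables $(\xi_0,t,v^x)$. Up to the order of the rows, $B_0=\binom IU$ and $B_0'=\binom{-U^T}I$ are bases of $V_0$ and $V_0^\perp$. Bases of $V_{j+1}$ and $V_{j+1}^\perp$ are
$$B_{j+1}=\begin{pmatrix}I&0\\C_j&I\end{pmatrix}\begin{pmatrix}B_j&0\\0&B_j'\end{pmatrix},\qquad B_{j+1}'=\begin{pmatrix}I&-C_j\\0&I\end{pmatrix}\begin{pmatrix}B_j'&0\\0&B_j\end{pmatrix}.$$
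Each $C_j$ has at most one nonzero entry per row, so $B_J$ is built in $O(N^2)$ operations. The point $z$ enters $U$ only through one column and two rows, and it does not enter $C_j$. Thus changing $z$ changes $B_j$ and $B_j'$ by matrices of rank at most $3\cdot2^j$.

Finally, divide the coordinates by $\nu_J$. Let $p$ be the column of the scaled $B_J$ that belongs to $\xi_0$, and let $B$ consist of the other columns. Let $Y$ return $t+v$, and let $\xi_m=\rho_3/E$. The inequality in (a) holds because the rows of $Y$ have disjoint supports. □

The following result is Theorem 2.2 of Jiang, Kyng and Zöcklein [11]. It is our only use of randomness.

**Theorem 6** ([11]) *Let $f(a)=\sqrt{a^2+4}-2$, applied componentwise. Let $H\in\mathbb R^{k\times k}$ and $h\in\mathbb R^k$ satisfy $\|H\|\le1$ and $\|h\|\le k$. Suppose that $a=Hf(a)+h$ has a unique solution, and that it satisfies $\|a\|_1\le k$. Then a randomized algorithm finds, in expected time $O(k^2\log^4k)$, a vector $\hat a$ with*
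$$\|\hat a-Hf(\hat a)-h\|\le k^{-5},\qquad\|\hat a\|\le512k.$$

We need it in the following form. The reformulation in the proof is that of [11].

**Lemma 7** *Let $V\subseteq\mathbb R^N$, $N\ge10$, be a subspace with known orthogonal projector $\Pi$. Let $p,c\in\mathbb R^N$ and $\tau>0$. Suppose that*
$$\xi\in p+V,\qquad\sigma\in c+V^\perp,\qquad\xi\sigma=\tau e,\qquad\xi,\sigma>0$$
*has a solution with $\|\xi\|_1+\|\sigma\|_1\le\Gamma\sqrt\tau$, where $\Gamma$ is given. Then positive vectors $\xi\in p+V$ and $\sigma\in c+V^\perp$ with $\frac\tau2e\le\xi\sigma\le2\tau e$ can be found in an expected $O(\Gamma^2\log^4\Gamma)$ operations.*

*Proof* By scaling, assume $\tau=1$. Then $\Gamma\ge2N$. The positive pairs with $\xi\sigma=e$ are
$$\xi(a)=e+\tfrac12(f(a)+a),\qquad\sigma(a)=e+\tfrac12(f(a)-a),\qquad a\in\mathbb R^N.$$
With $H=2\Pi-I$ and $h=2(I-\Pi)(p-e)-2\Pi(c-e)$,
$$a-Hf(a)-h=2(I-\Pi)(\xi(a)-p)-2\Pi(\sigma(a)-c). \tag{11}$$
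The given solution therefore yields a fixed point $a$ with $\|a\|_1\le\Gamma$. It is unique, because $\|f(a)-f(a')\|<\|a-a'\|$ for $a\ne a'$. Also $\|h\|\le2\|a\|\le2\Gamma$.

Pad $H$ and $h$ with zeros to dimension $k=\lceil2\Gamma\rceil$, and apply Theorem 6. The entries of $\xi(\hat a)$ and $\sigma(\hat a)$ are at least $1/(512k+1)$. By (11), projecting these vectors onto $p+V$ and $c+V^\perp$ moves them by at most $k^{-5}/2$. So each entry changes by a relative amount of at most $1/4$. □

The next lemma is a long-step version of the usual infeasible path-following method [16]. As in [11], consecutive centers are close in the 1-norm.

**Lemma 8** *Let $P$ be as in Lemma 5. With $O(\log R)$ factorizations of order $N$ and an expected $O(N^2\log^5R)$ other operations, one can find either of the following:*

(a) *a positive $\hat\xi\in P$ with $\|\xi'/\hat\xi\|_1\le16N$ for all $\xi'\in P$;*

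(b) *a point $\hat\xi\in P$ with $\hat\xi_m\le\min_{\xi'\in P}\xi_m'+1/32$.*

*Proof* Note that $R\ge N$. Let $\tau=R^2$. Take $\chi=0$ for (a) and $\chi=256$ for (b). With $e_m$ the $m$th unit vector and $0<\lambda\le R$, put
$$c_\lambda=\lambda e+\frac{\chi N\tau}{1+\lambda}e_m.$$
Call positive vectors $\xi\in p+\lambda e+V$ and $\sigma\in c_\lambda+V^\perp$ a *$\lambda$-pair* if $\frac\tau2e\le\xi\sigma\le2\tau e$. Since $(\xi^0+\lambda e,c_\lambda)$ is strictly feasible, the central path of linear programming provides an *exact* $\lambda$-pair, with $\xi\sigma=\tau e$.

For any $\lambda$-pair and any $\xi'\in P$, orthogonality gives
$$\sigma^T(\xi'+\lambda e)+c_\lambda^T\xi=\xi^T\sigma+c_\lambda^T(\xi'+\lambda e). \tag{12}$$
Moreover $\lambda e^T(\xi'+\lambda e)\le2N\tau$. Taking $\xi'=\xi^0$, we obtain
$$\sigma^T(\xi^0+\lambda e)+c_\lambda^T\xi\le(4+\chi)N\tau. \tag{13}$$
For $\lambda=R$, this shows that the exact pair has 1-norm $O(N\sqrt\tau)$. So Lemma 7, with $\Gamma=O(N)$, finds an $R$-pair.

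Given a $\lambda$-pair $(\xi,\sigma)$, put
$$\tilde\xi=\tfrac12(\xi+\xi^0),\qquad\tilde\sigma=\tfrac12\sigma+\big(c_{\lambda/2}-\tfrac12c_\lambda\big).$$
These vectors satisfy the linear conditions for $\lambda/2$. We have $0\le c_{\lambda/2}-\frac12c_\lambda\le2c_\lambda$ and $c_\lambda^T\xi^0\le(2+\chi)N\tau$. Hence (13) gives $\tilde\xi^T\tilde\sigma=O(N\tau)$. For the exact $(\lambda/2)$-pair $(\xi^*,\sigma^*)$, orthogonality yields
$$\xi^T\sigma^*+\sigma^T\xi^*\le2(\tilde\xi^T\sigma^*+\tilde\sigma^T\xi^*)=2(N\tau+\tilde\xi^T\tilde\sigma)=O(N\tau).$$
With $d=\sqrt{\xi/\sigma}$, it follows that $\|\xi^*/d\|_1+\|d\sigma^*\|_1=O(N\sqrt\tau)$. One factorization gives the projector onto $V/d$. Lemma 7, with $\Gamma=O(N)$, then finds a $(\lambda/2)$-pair.

Stop when $\lambda\le1/(4(4+\chi)N)$, which takes $O(\log R)$ halvings. By (13), every entry of $\sigma$ is at most $(4+\chi)N\tau$, so $\xi\ge2\lambda e$. Thus $\hat\xi=\xi-\lambda e$ lies in $P$, and $\hat\xi\ge\xi/2\ge\tau/(4\sigma)$.

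If $\chi=0$, then (12) gives $\sigma^T\xi'\le4N\tau$, which proves (a). If $\chi=256$, then (12) gives $c_\lambda^T(\hat\xi-\xi')\le2N\tau$. Hence
$$\frac{256N\tau}{1+\lambda}(\hat\xi_m-\xi_m')\le2N\tau+\lambda R\le3N\tau,$$
which proves (b). □

When $R$ is moderate, task (b) needs no new factorization.

**Lemma 9** *If the orthogonal projector onto $V$ is known, a point as in Lemma 8(b) can be found in an expected $O(RN\log^4R)$ operations.*

*Proof* Let $\tau=1/(64N)$. Let $\xi$ minimize $\xi_m-\tau\sum_j\log\xi_j$ over $P$, and put $\sigma=\tau/\xi\in e_m+V^\perp$. By Lemma 5, $\|\xi\|_1\le R$ and
$$\|\sigma\|_1\le\sigma^T\xi^0=N\tau+\xi^0_m-\xi_m\le2.$$
Replace $(\xi,\sigma)$ by $(\xi/\sqrt R,\sqrt R\,\sigma)$, which does not change $V$. Lemma 7 then applies with $\Gamma=24\sqrt{RN}$. After undoing the scaling, its output $(\hat\xi,\hat\sigma)$ satisfies
$$\hat\xi_m-\xi_m'=\hat\sigma^T(\hat\xi-\xi')\le2N\tau=1/32$$
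for all $\xi'\in P$. □

We now state the main result.

**Theorem 10** *Let $M$ be a $P_*(\kappa)$ matrix with $\kappa$ known. Let $(x^0,s^0)\in N_\infty^-(\gamma)$, $0<\gamma\le1$ and $0<\varepsilon<(x^0)^Ts^0$. Put $K=1+4\kappa$ and $\ell=\log(2nK/\gamma)$. Algorithm 1 returns a strictly feasible point with $x^Ts\le\varepsilon$ after at most*
$$I=\Big\lceil\log_2\frac{(x^0)^Ts^0}{\varepsilon}\Big\rceil$$
*iterations. Each iteration consists of one centering step and $O(K^2)$ linear programs in $O(n\ell)$ variables. It can be carried out with either*

(i) *$O(\ell)$ factorizations of order $O(n\ell)$ and an expected $O(K^5n^2\ell^8)$ other operations, or*

(ii) *$O(K^2\ell)$ such factorizations and an expected $O(K^2n^2\ell^7)$ other operations.*

*The expected total number of arithmetic operations is*
$$O\big(\min\{n^\omega+K^5n^2,\ K^2n^\omega\}\,\ell^8\,I\big).$$

*Proof* The numbers of iterations and steps follow from Theorem 4. The same theorem shows that every polytope in the algorithm has $\log\Lambda=O(\ell)$. Hence $2^J=O(\ell)$, $N=O(n\ell)$ and $\log R=O(\ell)$.

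By Lemma 5(a), the centering step is carried out by Lemma 8(a), with $z^c=Y\hat\xi$. By Lemma 5(c), a descent step is task (b) of Lemma 8, since the allowed error is $E/32$. Using Lemma 8 for every step proves (ii).

For (i), observe that all descent steps of one iteration have the same $W,E,r,\Lambda$. Make one factorization, for the matrix $\bar B$ of the first descent step. By Lemma 5(d), the matrix $B$ of any later step differs from $\bar B$ by a matrix of rank $O(\ell)$. Gaussian elimination writes this difference in factored form in $O(N^2\ell)$ operations. Then $B^TB-\bar B^T\bar B$ also has rank $O(\ell)$. The Sherman–Morrison–Woodbury formula gives the projector $B(B^TB)^{-1}B^T$ in another $O(N^2\ell)$ operations.

In the descent steps, $\Lambda=32\bar N/\beta=O(K^3n\ell)$ and $3^J=O(\ell^2)$, so $R=O(K^3n\ell^3)$. By Lemma 9, each step takes an expected $O(K^3n^2\ell^8)$ operations. There are $O(K^2)$ steps, which proves (i).

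Each factorization costs $O(n^\omega\ell^3)$ operations, and the total follows. □

## 4 Concluding remarks

We have reduced the halving of the gap in a strictly feasible $P_*(\kappa)$ LCP to one centering step and $O(K^2)$ linear programs of nearly the original size. This reduction (Theorem 4) is deterministic and does not depend on [11]. With the solver of [11], the powers of $K$ multiply only the $n^2$ term of the cost.

Algorithm 1 can serve as the safeguard in a Mehrotra-type method. One first tries a predictor–corrector step, such as that of [7], and accepts it if it halves the gap and ends in $N_\infty^-(\gamma)$. Otherwise one runs an iteration of Algorithm 1. An accepted step preserves the invariants of Theorem 4, and each trial costs $O(n^\omega)$ operations, so the bounds on iterations and operations remain valid.

The bounds concern exact arithmetic. We have not optimized the constants or run numerical experiments. The iterates are guaranteed to lie only in $N_\infty^-(\gamma')$ with $\gamma'=\min\{\gamma,(C'nK)^{-7}\}$, which may be wider than the initial neighborhood. It remains open whether the exponent 5 in the additive bound can be lowered to the value $1/2$ that [8] attains in a multiplicative one.

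## References

1. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
2. Miao, J.: A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem. Math. Program. **69**, 355–368 (1995)
3. Liu, X., Potra, F.A.: Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path. SIAM J. Optim. **17**, 871–890 (2006)
4. Mehrotra, S.: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
5. Salahi, M., Peng, J., Terlaky, T.: On Mehrotra-type predictor–corrector algorithms. SIAM J. Optim. **18**, 1377–1397 (2007)
6. Liu, H., Liu, X., Liu, C.: Mehrotra-type predictor–corrector algorithms for sufficient linear complementarity problem. Appl. Numer. Math. **62**, 1685–1700 (2012)
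7. Zhou, Y., Zhang, M., Huang, Z.: On complexity of a new Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems. J. Inequal. Appl. **2019**, 6 (2019)
8. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
9. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
10. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**(1), Article 3 (2021)
11. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
12. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
13. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
14. Mangasarian, O.L.: The linear complementarity problem as a separable bilinear program. J. Glob. Optim. **6**, 153–161 (1995)
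15. Ben-Tal, A., Nemirovski, A.: Robust solutions of uncertain linear programs. Oper. Res. Lett. **25**, 1–13 (1999)
16. Wright, S.J.: Primal–Dual Interior-Point Methods. SIAM, Philadelphia (1997)
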